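\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\title{Optimal High-Dimensional Mean Estimation\\under Pure Differential Privacy: Beyond Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
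\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotic error of estimating the mean of $n$ points in the $d$-dimensional unit ball under pure $\eps$-differential privacy.
When $n/d\to\infty$ and $\log n=o(d)$, the optimal mean squared error is $(c_*^2+o(1))d^2/(\eps n)^2$, where $c_*=\max_{t>0}\log(1+t^2)/(2t)\approx0.4024$.
This holds locally around every dataset, in both the add-remove and the swap model.
The best additive noise is worse by a factor of about $6.2$ in the first model and $24.7$ in the second, and the optimum can be approached in polynomial time.
In the add-remove model we also find the constant for exponentially large datasets, and additive noise becomes optimal only when $\log n\gg d$.
The constant $c_*$ is an instance of a general law for linear queries in high dimensions: the least $\eps$ for which the Gaussian mechanism is statistically close to an $\eps$-private mechanism is its Shannon capacity per record.
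As a consequence, additive noise can be suboptimal by an unbounded factor at every polynomial sample size.
\end{abstract}

\section{Introduction}
Many tasks in private data analysis amount to releasing the mean of a set of vectors.
Under pure differential privacy (DP)~\citep{dmns}, the optimal mean squared error (MSE) for $n\ge d/\eps$ points in the unit ball of $\R^d$ has order $d^2/(\eps n)^2$~\citep{ht}.
A recent line of work asks which mechanism is actually the best, leading constant included.

For scalar data the answer is known.
\citet{ksw24} found the worst-case constant for the mean in the add-remove model.
\citet{tak} found the local minimax constant around each dataset for the mean, variance, and covariance.
In all these cases the constant is the variance of the best \emph{additive} noise, the staircase distribution of \citet{gv}.
The reason is an averaging argument: the error of any private mechanism, averaged over a rich family of datasets, is itself a private additive noise.

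The best additive noise is also known in $d$ dimensions~\citep{ksw25}, and to first order it has the error of the $K$-norm mechanism.
It is natural to expect that this settles the vector problem.
However, the averaging argument uses datasets that contain nearly every possible record, and the unit ball has exponentially many well-separated points.
This leaves a basic question:
\textit{What is the best accuracy for a high-dimensional mean when the dataset is not exponentially large, and does additive noise attain it?}

We answer the first part exactly and the second in the negative.
The gain comes from an asymmetry: any record can be inserted, but only records that are present can be deleted.
A random direction is nearly orthogonal to all $n$ records, so a mechanism can require this of its noise at almost no cost.
Deletions then become nearly free, and $a$ inserted records turn an error of length $\rho$ into one of length about $\sqrt{\rho^2+a^2}$ at most, instead of $\rho+a$.
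Privacy allows the corresponding volume to grow by $e^{\eps a}$.
This suggests the condition
\begin{equation}\label{eq:heur}
\frac d2\log\Bigl(1+\frac{a^2}{\rho^2}\Bigr)\le\eps a\quad\text{for all }a>0,
\qquad\text{that is,}\qquad \rho\ge c_*\frac d\eps .
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We prove that Eq.~\eqref{eq:heur} is asymptotically necessary for every private mechanism near every dataset (Theorem~\ref{thm:lower}), and we give one mechanism that attains it (Theorem~\ref{thm:mean}). The add-remove and swap models have the same constant. The constant can be approached in polynomial time (Proposition~\ref{prop:time}).
\item For $n=e^{\alpha d}$ we determine the add-remove constant for every $\alpha$. It increases from $c_*$ to the additive-noise value $1$ (Corollary~\ref{cor:phase}).
\item The left side of Eq.~\eqref{eq:heur} is the capacity formula of a Gaussian channel. For arbitrary linear queries, we show that capacity per record characterizes the pure privacy that the Gaussian mechanism can reach after a negligible modification (Theorem~\ref{thm:cap}). It follows that additive noise can lose a factor $\Omega(\log d)$ in error (Corollary~\ref{cor:scales}).
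\end{itemize}

\subsection{Related Work}
\paragraph{Optimality of additive noise.}
The $K$-norm mechanism and the packing lower bound are due to \citet{ht}.
For datasets of unbounded size, \citet{bdkt} reduce general mechanisms for linear queries to additive ones.
The sharp multivariate results of \citet{ksw25} for pure DP and \citet{wbp} for approximate DP compare additive noises only.
Non-additive mechanisms are known to help when the dataset is small relative to the workload~\citep{ntz,fitz}.
To our knowledge, no first-order improvement over additive noise was known for the Euclidean mean with $n\gg d/\eps$.
Our lower bound refines the packing argument.

\paragraph{Envelopes and information bounds.}
Our mechanisms take a distance-penalized envelope of densities, as in the extension lemma of \citet{bcsz}; see also \citet{fitz} for related ideas in query release.
That lemma starts from a mechanism that is already private on a subdomain, and it doubles $\eps$.
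We start from truncated Gaussians and show that the envelope adds almost no mass, so that normalization is nearly free.
\citet{lin} obtain pure DP from approximate DP by post-processing, whereas our modification depends on the data.
That pure DP bounds mutual information is classical~\citep{mmprtv,cy}, and Theorem~\ref{thm:cap} gives a sharp converse for Gaussian noise.
Capacity per record is a one-shot analogue of the capacity per unit cost of \citet{verdu}.

\section{Problem Settings}\label{sec:settings}
A dataset $D$ is a finite multiset of records from $\cX\subset\R^d$.
Until Section~\ref{sec:general}, $\cX$ is the Euclidean unit ball $\B$.
We write $s(D)=\sum_{x\in D}x$ and $\mu(D)=s(D)/|D|$.
Two datasets are neighbors in the \emph{add-remove model} if they differ by inserting one record, and in the \emph{swap model} if they differ by replacing one record.
Mechanisms are Markov kernels.

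\begin{definition}[Differential privacy]
A mechanism $M$ is $\eps$-DP in a given model if $\Pr[M(D)\in S]\le e^\eps\Pr[M(E)\in S]$ for all neighbors $D,E$ and all measurable $S$.
It is \emph{strongly} $\eps$-DP if it is $\eps$-DP in both models.
\end{definition}

A strongly $\eps$-DP mechanism on datasets with at most $N$ records extends to all datasets by \emph{truncation}, which keeps the $N$ lexicographically first records.
Indeed, the truncations of two neighbors are equal or are neighbors in one of the two models.

\begin{definition}[Normalized local risk, following \citet{tak}]
Let $B_k(D)$ be the set of datasets within $k$ neighboring steps of $D$ in the given model. For $|D|=n>k$, define
\[
\risk_{n,k}(D)=\inf_{M\ \eps\text{-DP}}\ \sup_{E\in B_k(D)}n^2\,\E\norm{M(E)-\mu(E)}^2 .
\]
\end{definition}

In asymptotic statements, $\eps>0$ is fixed, $d\to\infty$, and all other quantities may depend on $d$.
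Our constants are expressed through
\[
c(\theta)=\sup_{t>0}\frac{\log(1+2\theta t+t^2)}{2t}\quad(\theta\ge0),
\qquad \theta_N=\sqrt{1-N^{-2/(d-1)}} .
\]
The function $c$ is nondecreasing and $1$-Lipschitz, with $c(0)=c_*$ and $c(\theta)\ge\theta$.
Since $e^{2\theta t}\ge1+2\theta t+2\theta^2t^2$, we have $c(\theta)=\theta$ for $\theta\ge1/\sqrt2$.
Note also that $\theta_N^2\le2\log N/(d-1)$.

\section{Preliminaries}
\subsection{Additive Noise}
An additive mechanism releases $s(D)+Z$, where the law of $Z$ does not depend on $D$.
The Euclidean $K$-norm mechanism uses the density proportional to $e^{-\eps\norm z/\Delta}$, with $\Delta=1$ in the add-remove model and $\Delta=2$ in the swap model.
Its MSE is $d(d+1)\Delta^2/\eps^2$.
No additive noise is better to first order. This also follows from Corollary~\ref{cor:phase} with $\alpha=\infty$, because an additive mechanism works for all dataset sizes.

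\subsection{Geometric and Gaussian Inequalities}
Let $v$ be uniform on the unit sphere of $\R^d$, $d\ge2$, and let $G\sim N(0,I)$ have density $\varphi$.
We use four standard facts.
\begin{itemize}
\item[(F1)] \emph{Caps.} For a unit vector $x$ and $t\in[0,1]$,
$\frac1{\pi d}(1-t^2)^{(d-1)/2}\le\Pr[\ip vx\ge t]\le\frac12(1-t^2)^{(d-1)/2}$.
\item[(F2)] \emph{Urysohn's inequality.} Every convex body $K$ satisfies $\vol(K)\le\vol(\B)\,(\E\max_{x\in K}\ip vx)^d$.
\item[(F3)] \emph{Relative VC bound}~\citep[Theorem 5.1]{bbl}. Draw $m$ i.i.d.\ points in $\R^d$. With probability at least $1-4(2m+1)^{d+1}e^{-mq/16}$, every halfspace of probability $q$ contains at least $mq/2$ of them.
\item[(F4)] \emph{Gaussian channels.} For bounded $U$ independent of $G$, we have $\E\norm{U-\E[U\mid U+G]}^2\le2I(U;U+G)$, by the I-MMSE formula~\citep{gsv}. Among laws of $U$ on a compact set, some $\pi$ maximizes $I(U;U+G)$, and $\mathrm{KL}(N(u,I)\,\|\,\pi*\varphi)$ equals this maximum for $\pi$-almost every $u$~\citep{kemp}.
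\end{itemize}
We also use two known consequences of the transport inequality of \citet{tal}; compare \citet{bg} and \citet{vit}.
Appendix~\ref{app:gauss} recalls their proofs.

\begin{lemma}\label{lem:gauss}
(i) If $F$ is concave, differentiable, and Lipschitz, then for $u>0$,
\[
\Pr[F(G)\ge\E F(G)+u]\le\exp\bigl(-u^2/(2\E\norm{\nabla F(G)}^2)\bigr).
\]
(ii) For finitely many $t_i\in\R^d$ and $b_i\in\R$,
\[
\E\exp\max_i\bigl(\ip G{t_i}-\tfrac12\norm{t_i}^2-b_i\bigr)\le\exp\E\max_i\bigl(\ip G{t_i}-b_i\bigr).
\]
\end{lemma}

\section{Sharp Local Lower Bounds}
The following bound applies to all private mechanisms and all datasets.

\begin{theorem}[Lower bound on local minimax risk]\label{thm:lower}
Suppose that $k/d\to\infty$, $k/n\to0$, and $(\log k)/d\to\alpha\in[0,\infty]$.
In either model, every sequence of datasets $D$ of size $n$ satisfies
\[
\liminf_{d\to\infty}\frac{\eps^2}{d^2}\,\risk_{n,k}(D)\ge c\bigl(\sqrt{1-e^{-2\alpha}}\bigr)^2\ge c_*^2 .
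\]
\end{theorem}
\begin{proof}[Proof outline]
Insert many blocks, each made of $a$ copies of a random unit vector $v_j$.
The error $Z$ of the estimated sum cannot be negatively aligned with all the $v_j$.
For a block with $\ip Z{v_j}\gtrsim0$, an observer who knows the other blocks can compute $Z+av_j$.
If $\norm Z\le\rho$, this locates $v_j$ in a cap of measure about $(1+a^2/\rho^2)^{-d/2}$.
Group privacy then forces Eq.~\eqref{eq:heur}.
With exponentially many blocks, some are positively aligned with $Z$, and the bound increases.
See Appendix~\ref{app:lower} for the full proof.
\end{proof}

\section{Mean Estimation via Orthogonal Noise}
We first construct a mechanism for the sum, then make it efficient, and finally handle the unknown count.

\subsection{Sum Estimation Procedure}
The mechanism scores an output by its cheapest explanation.
An explanation deletes some records, inserts others, and adds a noise vector that is not aligned with any record of the resulting dataset.

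Fix a size bound $N$, a scale $\rho>0$, and $\lambda\in(0,1/100]$. Put
\[
\theta=\theta_N+2\lambda,\qquad \zeta=\lambda^5,\qquad p_+=c(\theta)+\lambda,\qquad p_-=\theta+\lambda .
\]
The numbers $p_+$ and $p_-$ are the prices of insertion and deletion, and $\lambda\le p_-\le p_+\le2$.
Tile $\R^d$ by closed cubes of diameter $\zeta$, and let $\mathcal Q$ consist of those that meet the shell $\{z:|\norm z-1|\le\zeta\}$.
For a cube $Q$ with center $z_Q$, the set of allowed records is $\B_Q=\{x\in\B:\ip{z_Q}x\le\theta-\zeta\}$.
Define
\begin{equation}\label{eq:score}
H_D(y)=\min\Bigl\{\tfrac12\norm z^2+p_+a+p_-r\ :\ y=z+U+\frac1\rho\sum_{x\in D}(1-\omega_x)x,\quad r=\frac1\rho\sum_{x\in D}\omega_x\Bigr\}.
\end{equation}
The minimum is over $Q\in\mathcal Q$, $z\in Q$, $a\ge0$, $U\in a\B_Q$, and deletion weights $\omega\in[0,1]^D$ such that $\omega_x=1$ whenever $x\notin\B_Q$.
For each $Q$ this is a convex program, and it is feasible because $\B_Q$ contains a neighborhood of the origin.

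The mechanism draws $Y$ with density proportional to $e^{-dH_D(y)}$ and releases $\rho Y$.

\subsection{Privacy and Error Analysis}
The score changes little between neighbors by construction.
The main work is to show that its normalizing constant is almost independent of the data, and that its second moment is almost Gaussian.

\begin{lemma}[Mass and second moment]\label{lem:mass}
There is $b_\lambda>0$ such that the following holds once $d$ is large enough in terms of $\lambda$.
For all $N$, $\rho$, and $|D|\le N$, the function $h_D(w)=(d/2\pi)^{d/2}\exp(-dH_D(s(D)/\rho+w))$ satisfies
\[
\Bigl|\int h_D-1\Bigr|\le e^{-b_\lambda d},\qquad \int\norm w^2h_D(w)\,dw\le1+e^{-b_\lambda d}.
\]
\end{lemma}
\begin{proof}[Proof outline]
If $w$ is not aligned with any record, no explanation with small $a+r$ costs less than $\norm w^2/2$.
For larger $a+r$, Urysohn's inequality shows that the explained points fill a volume of at most about $\vol(\B)e^{d(c(\theta)a+\theta r)}$, which the prices outweigh.
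See Appendix~\ref{app:mass}.
\end{proof}

\begin{theorem}[Sum estimation]\label{thm:sum}
For every $\tau>0$ there is $C_\tau$ such that the following holds for all $\eps>0$, $N\ge1$, and $d\ge C_\tau\log(2+1/\eps)$.
On datasets with at most $N$ records, the sum can be released
\begin{itemize}
\item[(a)] with $\eps$-DP in the add-remove model and MSE at most $(c(\theta_N)+\tau)^2d^2/\eps^2$;
\item[(b)] with strong $\eps$-DP and MSE at most $(c(\theta_N)+\theta_N+\tau)^2d^2/\eps^2$.
\end{itemize}
\end{theorem}

Part (a) is sharp at every exponential scale.
Let $\mathcal S_N$ be the minimax MSE for the sum in the add-remove model restricted to datasets with at most $N$ records.

\begin{corollary}[Transition to additive noise]\label{cor:phase}
If $N/d\to\infty$ and $(\log N)/d\to\alpha\in[0,\infty]$, then
\[
\frac{\eps^2}{d^2}\,\mathcal S_N\to c\bigl(\sqrt{1-e^{-2\alpha}}\bigr)^2 .
\]
The limit is $c_*^2$ at $\alpha=0$, and it is $1-e^{-2\alpha}$ for $\alpha\ge\frac12\log2$.
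\end{corollary}
See Appendix~\ref{app:sum} for both proofs.

\subsection{Polynomial-Time Implementation}
Eq.~\eqref{eq:score} involves exponentially many cubes.
After a random rotation, however, the coordinates can be split into blocks of logarithmic dimension without changing the leading constant.
We count exact real arithmetic operations and draws from standard distributions.

\begin{proposition}[Running time]\label{prop:time}
For all $\eps,\tau>0$ there is $C$ such that, if $d\ge C\log(2Nd)$, the sum of at most $N$ records can be released with strong $\eps$-DP and MSE at most $(c_*+\tau)^2d^2/\eps^2$ in expected time $(2Nd)^C$.
\end{proposition}
See Appendix~\ref{app:time} for the proof.

\subsection{Mean Estimation with a Private Count}
The mean estimator $M_\mu$ needs no information about $|D|$.

\paragraph{Phase 1: Count.}
Release $\bar n=\max\{1,|D|+\mathrm{Lap}(\sqrt d/\eps)\}$ and set $N=\lceil2\bar n\rceil$.

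\paragraph{Phase 2: Sum.}
Truncate $D$ to $N$ records and obtain $\hat s$ from Theorem~\ref{thm:sum}(b) with budget $\eps(1-d^{-1/2})$.
Here $\tau=\tau_d$ tends to zero so slowly that the theorem applies for large $d$ and $\tau_d^2d\to\infty$.
Return the projection of $\hat s/\bar n$ onto $\B$.

\begin{theorem}[Optimality for mean estimation]\label{thm:mean}
$M_\mu$ is strongly $\eps$-DP on all datasets.
If $k/d\to\infty$, $k/n\to0$, and $\log n=o(d)$, then in either model, uniformly over datasets $D$ of size $n$,
\[
\sup_{E\in B_k(D)}n^2\,\E\norm{M_\mu(E)-\mu(E)}^2=(1+o(1))\,\risk_{n,k}(D)=(c_*^2+o(1))\frac{d^2}{\eps^2}.
\]
\end{theorem}
See Appendix~\ref{app:mean} for the proof.

\paragraph{Comparison with additive noise.}
The limits of $\eps^2n^2\,\mathrm{MSE}/d^2$ are as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
& Add-remove & Swap\\
\midrule
Best additive noise & $1$ & $4$\\
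Best mechanism & $0.1619\ldots$ & $0.1619\ldots$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the doubled sensitivity of the swap model costs nothing to first order.
Also, the scalar constant of \citet{tak} contains the factor $(1+|\mu|)^2$, whereas the high-dimensional constant is the same at every dataset.

\section{General Linear Queries}\label{sec:general}
We now let $\cX\subset\R^d$ be any compact convex set containing $0$, and consider the Gaussian mechanism $s(D)+G$.
Any bounded linear query with any nondegenerate Gaussian noise takes this form after whitening and passing to the convex hull of $0$ and the possible contributions of a record.
Define the capacity of $a$ records and the \emph{capacity per record} by
\[
\mathsf C(a)=\max_{U\in a\cX\text{ a.s.}}I(U;U+G),\qquad
\kappa_n=\max_{a\in\{1,\dots,n\}}\frac{\mathsf C(a)}a ,
\]
where $U$ is independent of $G$.
Call $M$ an \emph{$(n,\gamma)$-modification} of the Gaussian mechanism if $M(D)$ is within total variation distance $\gamma$ of $s(D)+G$ whenever $|D|\le n$.

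\begin{theorem}[Pure privacy and capacity per record]\label{thm:cap}
Let $\Delta=\max_{x\in\cX}\norm x\le1$, $n\ge1$, and $\gamma\in(0,1/4]$.
\begin{itemize}
\item[(a)] For every $\lambda\in(0,1]$, some $(n,\gamma)$-modification is strongly $\eps$-DP with
\[
\eps=(1+5\lambda)\kappa_n+17\lambda^{-2}\Delta\sqrt{\log(n/\gamma)} .
\]
\item[(b)] If an $(n,\gamma)$-modification is $\eps$-DP in either model, then $\eps\ge\kappa_n-5\Delta$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof outline]
For (a), we find one density $q_a$ for each $a$ such that a typical noise vector $z$ satisfies
$\varphi(z)\le e^{\kappa'|S|}q_{|S|}(z+s(S))$ for \emph{all} subsets $S$ of the dataset, with $\kappa'$ slightly above $\kappa_n$.
There are too many subsets for a union bound, so we sparsify them and control a penalized information density.
We then discard the atypical noise vectors and take an envelope.
The densities $q_a$ bound the mass added by insertions, and Lemma~\ref{lem:gauss}(ii) bounds the mass added by deletions.
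Part (b) is a packing argument.
See Appendix~\ref{app:cap}.
\end{proof}

Thus the best privacy parameter is $(1+o(1))\kappa_n$ whenever $\kappa_n\gg\Delta\sqrt{\log(n/\gamma)}$.
The latter quantity has the order of the usual $(\eps,\delta)$-DP parameter of the Gaussian mechanism at $\delta=\gamma/n$.
For the unit ball with noise $N(0,\rho^2I/d)$, the Gaussian capacity formula gives $\kappa_n\le c_*d/\rho$, which recovers Eq.~\eqref{eq:heur}.

The maximum defining $\kappa_n$ is attained at one group size $a$.
Queries that leak at different group sizes therefore barely compete for the privacy budget.
This makes the gap to additive noise unbounded.

\begin{corollary}[Many sums for the price of one]\label{cor:scales}
Let $\eps\le1$, let $d_0\ge\log(4n^3)$ be an integer, and let $d_j=2^jd_0$ for $j=1,\dots,J$.
Suppose that each record consists of one point from the unit ball of each $\R^{d_j}$.
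There is a strongly $\eps$-DP mechanism that, on at most $n$ records, releases all $J$ sums, the $j$th with root MSE at most $48d_j/\eps$.
Every additive $\eps$-DP mechanism has root MSE at least $Jd_j/(4\eps)$ for some $j$.
\end{corollary}
See Appendix~\ref{app:scales} for the proof.
With $d_0=2^J$ and total dimension $d$, the gap is $\Omega(\log d)$ for all sample sizes up to $e^{\Omega(\sqrt d)}$.

\section{Conclusion}
We found the exact local minimax constant for high-dimensional means under pure DP, and showed that additive noise does not attain it unless the dataset is superexponentially large.
For general linear queries, capacity per record determines how much Gaussian noise pure DP requires.
Our sharp constants are asymptotic in the dimension, and the exponent in Proposition~\ref{prop:time} is large, so a practical mechanism remains to be found.
Theorem~\ref{thm:cap}(a) applies to second-moment matrices and higher moments, but we have not determined the optimal constants for those problems.

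\appendix
\section{Proofs of the Local Lower Bounds}\label{app:lower}
We prove a stronger statement for sums.

\begin{lemma}\label{lem:lower}
Let $k/d\to\infty$, $(\log k)/d\to\alpha\in[0,\infty]$, $\theta=\sqrt{1-e^{-2\alpha}}$, and $0<c'<c(\theta)$.
Let $D$ be any sequence of datasets, with $|D|\ge k$ in the swap model.
There are random datasets $E\in B_k(D)$ of deterministic size such that, uniformly over $\eps$-DP mechanisms $M$,
\[
\Pr\bigl[\norm{M(E)-s(E)}\le c'd/\eps\bigr]\to0 .
\]
\end{lemma}
\begin{proof}
By decreasing $k$ and using the continuity of $c$, we may assume $\alpha<\infty$.
Choose constants $t>0$ and $\vartheta<\theta$ such that
\begin{equation}\label{eq:choice}
\log(1+2\vartheta t+t^2)>2c't .
\end{equation}
We take $\vartheta>0$ if $\theta>0$, and $-\min\{t,1\}<\vartheta<0$ if $\theta=0$.
Write $\vartheta_+=\max\{\vartheta,0\}$, $\rho=c'd/\eps$, $a=\lceil t\rho\rceil$, and $m=\lfloor k/a\rfloor$.
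Then $m\to\infty$ and $(\log m)/d\to\alpha$.

Draw independent uniform unit vectors $v_1,\dots,v_m$.
Form $E$ by inserting $a$ copies of each $v_j$ into $D$; in the swap model, these replace $ma$ fixed records.
Let $E_j$ be $E$ with block $j$ deleted, or replaced by zeros in the swap model.
Thus $E_j$ is independent of $v_j$, is within $a$ steps of $E$, and has $s(E_j)=s(E)-av_j$.
Put $Z=M(E)-s(E)$ and
\[
\mathcal A_j=\{\norm Z\le\rho,\ \ip{v_j}Z\ge\vartheta\norm Z\}.
\]

\emph{Each $\mathcal A_j$ is unlikely.}
Let $W=M(E)-s(E_j)=Z+av_j$.
On $\mathcal A_j$, the component of $W$ along $v_j$ is at least $a+\vartheta\norm Z>0$, and the orthogonal component has length at most $\norm Z(1-\vartheta_+^2)^{1/2}$.
The ratio of the second bound to the first increases with $\norm Z$.
So the angle $\phi$ between $W$ and $v_j$ is acute, with $\tan\phi\le(1-\vartheta_+^2)^{1/2}/(t+\vartheta)$, and hence
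\[
\sin^2\phi\le\frac{1-\vartheta_+^2}{1+2\vartheta t+t^2}.
\]
This defines an event in $(W,v_j)$.
By group privacy, its probability is at most $e^{\eps a}$ times its probability when $W$ is replaced by $M(E_j)-s(E_j)$, which is independent of $v_j$.
By (F1),
\begin{equation}\label{eq:Aj}
\Pr[\mathcal A_j]\le e^{\eps a}\Bigl(\frac{1-\vartheta_+^2}{1+2\vartheta t+t^2}\Bigr)^{(d-1)/2}.
\end{equation}

\emph{An accurate output triggers many $\mathcal A_j$.}
Let $f=(1-\vartheta_+^2)^{(d-1)/2}/(2\pi d)$.
We claim that with probability $1-o(1)$, every unit vector $z$ satisfies $\ip{v_j}z\ge\vartheta$ for at least $fm$ indices $j$.

If $\vartheta>0$, these caps have a common measure $q\ge2f$ by (F1).
Since $\vartheta<\theta$, the product $mq$ grows exponentially in $d$, and (F3) gives the claim.
If $\vartheta<0$, let $\bar v=m^{-1}\sum_jv_j$.
Since $\E\norm{\bar v}^2=1/m$, we have $\norm{\bar v}\le|\vartheta|/2$ with probability $1-o(1)$.
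If $g$ is the fraction of indices with $\ip{v_j}z\ge\vartheta$, then $-|\vartheta|/2\le\ip{\bar v}z\le g-(1-g)|\vartheta|$.
So $g\ge|\vartheta|/4\ge f$ for large $d$.

When the claim holds and $\norm Z\le\rho$, at least $fm$ of the events $\mathcal A_j$ occur.
Markov's inequality and Eq.~\eqref{eq:Aj} give
\[
\Pr[\norm Z\le\rho]\le o(1)+2\pi d\,e^{\eps+c'td}(1+2\vartheta t+t^2)^{-(d-1)/2},
\]
which tends to zero by Eq.~\eqref{eq:choice}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n'=(1+o(1))n$ be the size of the datasets in Lemma~\ref{lem:lower}.
For a private mean estimator $M$, apply the lemma to $n'M$.
Some $E\in B_k(D)$ then has $n^2\,\E\norm{M(E)-\mu(E)}^2\ge(1-o(1))(c'd/\eps)^2$.
Now let $c'\uparrow c(\theta)$.
\end{proof}

\section{Proofs for Mean Estimation}
\subsection{Mass of the Density}\label{app:mass}
\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Write $y=s(D)/\rho+w$, $K=\conv(D\cup\{0\})$, and $V=\rho^{-1}\sum_x\omega_xx$.
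Every feasible point of Eq.~\eqref{eq:score} satisfies
\begin{equation}\label{eq:feas}
w=z+U-V,\quad |\norm z-1|\le2\zeta,\quad \ip zU\le\theta a,\quad \norm U\le a,\quad V\in rK .
\end{equation}
In particular, $\norm w\le1+2\zeta+a+r$.

\emph{Step 1: Typical directions.}
Since $1-(\theta_N+\lambda/4)^2\le(1-\theta_N^2)(1-\lambda^2/16)$, fact (F1) and a union bound give
\[
\Pr\Bigl[\exists x\in D:\ |\ip vx|>\theta_N+\lambda/4\Bigr]\le e^{-\lambda^2(d-1)/32}.
\]
Hence $\E\max_{x\in K}\ip vx\le\theta$ for large $d$.
Let $W\sim N(0,I/d)$ have density $\varphi_d$, and define
$\cT=\{w:|\ip wx|\le\theta_N+\lambda\text{ for all }x\in D\}$.
Since $\Pr[\norm W>1+\lambda/4]\le e^{-\lambda^2d/32}$, we also obtain
\begin{equation}\label{eq:typ}
\Pr[W\notin\cT]\le2e^{-\lambda^2(d-1)/32}.
\end{equation}

\emph{Step 2: Lower bound.}
Let $w\in\cT$ satisfy $|\norm w-1|\le\zeta$, and let $Q\in\mathcal Q$ contain $w$.
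Every $x\in D$ has $\ip{z_Q}x\le\theta_N+\lambda+\zeta\le\theta-\zeta$.
So $z=w$, $a=0$, $\omega=0$ is feasible, and $h_D(w)\ge\varphi_d(w)$.
By Eq.~\eqref{eq:typ} and the concentration of $\norm W$, we get $\int h_D\ge1-e^{-\Omega_\lambda(d)}$.

\emph{Step 3: Points with a minimizer satisfying $a+r\le\lambda^3$.}
Using $w+V=z+U$ and Eq.~\eqref{eq:feas},
\[
\tfrac12\norm w^2+\ip wV\le\tfrac12\norm{z+U}^2\le\tfrac12\norm z^2+\theta a+\tfrac12a^2\le\tfrac12\norm z^2+p_+a .
\]
If $w\in\cT$, then $|\ip wV|\le p_-r$, and so $h_D(w)\le\varphi_d(w)$.
If $w\notin\cT$, we use $\norm w\le2$ to get $|\ip wV|\le2\lambda^3$, and so $h_D(w)\le e^{2\lambda^3d}\varphi_d(w)$.
These points therefore contribute at most $1+4e^{2\lambda^3d}\Pr[W\notin\cT]$ to each of $\int h_D$ and $\int\norm w^2h_D$.
Since $\lambda\le1/100$, Eq.~\eqref{eq:typ} shows that this is $1+e^{-\Omega_\lambda(d)}$.

\emph{Step 4: The remaining points.}
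Round the minimizing $a$ and $r$ up to multiples $\bar a$ and $\bar r$ of $\zeta$, so that $\bar a+\bar r>\lambda^3$.
By the definition of $c$,
\[
\norm{z+U}^2\le(1+2\zeta)^2(1+2\theta\bar a+\bar a^2)\le e^{4\zeta+2c(\theta)\bar a}.
\]
Thus $w$ lies in the convex body $e^{2\zeta+c(\theta)\bar a}\B-\bar rK$.
By (F2) and Step 1, its volume is at most
\[
\vol(\B)\bigl(e^{2\zeta+c(\theta)\bar a}+\theta\bar r\bigr)^d\le\vol(\B)\,e^{d(2\zeta+c(\theta)\bar a+\theta\bar r)} .
\]
The objective in Eq.~\eqref{eq:score} is at least $\frac12-6\zeta+p_+\bar a+p_-\bar r$.
Moreover, $(d/2\pi)^{d/2}e^{-d/2}\vol(\B)\le\int_\B\varphi_d\le1$.
So the points with a given pair $(\bar a,\bar r)$ contribute to $\int h_D$ at most
\[
e^{d(8\zeta-\lambda(\bar a+\bar r))}\le e^{-d\lambda(\bar a+\bar r)/2},
\]
where we used $8\zeta\le\lambda^4/2$.
Summing over the pairs gives $O_\lambda(e^{-\lambda^4d/2})$, even with the extra weight $\norm w^2\le(2+\bar a+\bar r)^2$.
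Steps 2--4 together prove the lemma.
\end{proof}

\subsection{Privacy and Error for Sums}\label{app:sum}
\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $D'=D\cup\{x\}$.
A feasible point for $D$ becomes feasible for $D'$ by setting $\omega_x=1$.
Conversely, a feasible point for $D'$ becomes feasible for $D$ by adding $(1-\omega_x)x/\rho$ to $U$ and $(1-\omega_x)/\rho$ to $a$.
This is allowed because $\B_Q$ is convex and contains $x$ whenever $\omega_x<1$.
Hence
\[
-p_+/\rho\le H_{D'}(y)-H_D(y)\le p_-/\rho\qquad\text{for all }y .
\]
Put $p=p_+$ for part (a) and $p=p_++p_-$ for part (b).
The scores of neighbors then differ by at most $p/\rho$.
By Lemma~\ref{lem:mass}, the privacy loss is at most $dp/\rho+3e^{-b_\lambda d}$.

Take $\rho=(1+\lambda)dp/\eps$.
If $d/\log(2+1/\eps)$ is large enough in terms of $\lambda$, then $10e^{-b_\lambda d}\le\lambda\min\{\eps,1\}$.
The privacy loss is then at most $\eps$, and the MSE is at most $(1+\lambda)\rho^2$.
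Since $p_+\le c(\theta_N)+3\lambda$ and $p_-=\theta_N+3\lambda$, both parts follow by taking $\lambda$ small in terms of $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The upper bound is Theorem~\ref{thm:sum}(a), since $\theta_N\to\sqrt{1-e^{-2\alpha}}$.
The lower bound is Lemma~\ref{lem:lower} with $D=\emptyset$ and $k=N$, whose proof then uses only datasets with at most $N$ records.
\end{proof}

\subsection{Running Time}\label{app:time}
\begin{proof}[Proof of Proposition~\ref{prop:time}]
\emph{Sampling in time exponential in the dimension.}
We have $\vol(\B)\le(2\pi e/d)^{d/2}$, and the cubes of $\mathcal Q$ lie in $2\B$.
Hence $|\mathcal Q|\le(2\sqrt{2\pi e}/\zeta)^d$.
For each cube, Eq.~\eqref{eq:score} is a strictly feasible second-order cone program in $O(N+d)$ variables.
Solving these programs gives a deterministic approximation $\widetilde H_D\in[H_D,H_D+e^{-b_\lambda d}/d]$.
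Using $\widetilde H_D$ in place of $H_D$ changes the normalized density by a factor of at most $\exp(e^{-b_\lambda d})$, which the slack in Appendix~\ref{app:sum} absorbs.

Eq.~\eqref{eq:feas} gives $\widetilde H_D\ge\lambda(\norm w-2)$.
Propose $w$ with density proportional to $e^{-d\lambda\norm w}$, and accept with probability $\exp(-d[\widetilde H_D-\lambda(\norm w-2)])$.
Since $\int e^{-d\lambda\norm w}dw\le\lambda^{-d}\vol(\B)$, Lemma~\ref{lem:mass} shows that the acceptance rate is $e^{-O_\lambda(d)}$.
The expected time is therefore $e^{O_\lambda(d)}\operatorname{poly}(N,|\log\eps|)$.

\emph{Reducing the dimension.}
Fix a small $\tau'>0$ and let $\ell=\lceil C'\log(2Nd)\rceil$, with $C'$ large in terms of $\eps$ and $\tau'$.
Apply a uniformly random rotation to the records, and split the coordinates into blocks of sizes $d_j\in[\ell,2\ell)$.
Project block $j$ of each record onto the ball of radius $R_j=(1+\tau')\sqrt{d_j/d}$.
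Release the sum of block $j$ by Theorem~\ref{thm:sum}(b), rescaled by $R_j$, with budget $\eps d_j/d$ and tolerance $\tau'$.
Finally, undo the rotation.
This is strongly $\eps$-DP by composition, and its expected time is polynomial in $Nd$.

For large $C'$, the theorem applies to every block, and $\theta_N\le\tau'$ in dimension $d_j$.
The MSE relative to the sum of the projected records is thus at most
\[
\sum_j(c_*+3\tau')^2R_j^2\frac{d^2}{\eps^2}=(c_*+3\tau')^2(1+\tau')^2\frac{d^2}{\eps^2}.
\]
By concentration on the sphere, a given block of a given record is changed by the projection with probability $e^{-\Omega(\tau'^2\ell)}$.
For large $C'$, the probability that any record changes is at most $N^{-2}$.
The sum changes by at most $N$, so the projections add at most $1$ to the root MSE.
Taking $\tau'$ small and $C$ large completes the proof.
\end{proof}

\subsection{From Sums to Means}\label{app:mean}
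\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Privacy follows from truncation and adaptive composition.
Consider any input $D$ of size $n\ge2$, and let $\xi$ be the Laplace noise of Phase 1, so that $\E\xi^2=2d/\eps^2$.
We may assume $\tau\le1/2$.
On the event $|\xi|\le\tau n$, we have $n\le N\le4n$, nothing is truncated, and
\[
n\Bigl(\frac{\hat s}{\bar n}-\mu(D)\Bigr)=\frac n{\bar n}\bigl(\hat s-s(D)-\xi\mu(D)\bigr).
\]
On the complementary event, the squared error is at most $4$, and Chebyshev's inequality bounds the probability.
Therefore,
\[
n^2\,\E\norm{M_\mu(D)-\mu(D)}^2\le\frac1{(1-\tau)^2}\Bigl(\frac{(c(\theta_{4n})+\theta_{4n}+\tau)d}{\eps(1-d^{-1/2})}+\frac{\sqrt{2d}}\eps\Bigr)^2+\frac{8d}{\tau^2\eps^2}.
\]
If $\log n=o(d)$, the right side is $(c_*^2+o(1))d^2/\eps^2$.
Every $E\in B_k(D)$ has size $(1+o(1))n$, so the same bound holds throughout the neighborhood.
Theorem~\ref{thm:lower} with $\alpha=0$ gives the matching lower bound.
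\end{proof}

\section{Proofs for General Linear Queries}
\subsection{Gaussian Inequalities}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Talagrand's inequality states that every law $\nu$ admits a coupling of $G'\sim\nu$ with $G$ such that $\E\norm{G'-G}^2\le2\,\mathrm{KL}(\nu\|\varphi)$.

For (i), let $P>0$ be the probability in question, and let $\nu$ be the law of $G$ conditioned on that event.
By concavity, $u\le\E\ip{\nabla F(G)}{G'-G}\le(\E\norm{\nabla F(G)}^2)^{1/2}(2\log(1/P))^{1/2}$.

For (ii), let $\Phi(G)$ be the maximum on the left.
We have $\log\E e^{\Phi(G)}=\sup_\nu\{\E\Phi(G')-\mathrm{KL}(\nu\|\varphi)\}$.
The claim follows from the pointwise bound $\Phi(G')-\frac12\norm{G'-G}^2\le\max_i(\ip G{t_i}-b_i)$.
\end{proof}

\subsection{Capacity per Record}\label{app:cap}
For a law $\pi$ on $a\cX$, a point $u\in a\cX$, and $\lambda\ge0$, define the penalized information density
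\[
F_\lambda^\pi(u,z)=-\log\int\exp\Bigl(\ip z{u'-u}-\frac{1+\lambda}2\norm{u'-u}^2\Bigr)\pi(du').
\]
It is concave in $z$ and in $\lambda$, and it is $2a\Delta$-Lipschitz in $z$.
At $\lambda=0$ it equals $\log\bigl(\varphi(z)/(\pi*\varphi)(z+u)\bigr)$, so $\E F_0^\pi(u,G)=\mathrm{KL}(N(u,I)\,\|\,\pi*\varphi)\ge0$.

\begin{lemma}\label{lem:ref}
For $a\ge1$ and $\lambda\in(0,1]$, there is a law $\pi_a$ on $a\cX$ such that, for all $u\in a\cX$ and $t>0$,
\[
\Pr\bigl[F_\lambda^{\pi_a}(u,G)\ge(1+5\lambda)\mathsf C(a)+t/\lambda^2\bigr]\le e^{-t}.
\]
\end{lemma}
\begin{proof}
Let $U\sim\nu$ on $a\cX$, and let $U'$ be a conditionally independent draw from the posterior of $U$ given $U+G$.
By Jensen's inequality and (F4),
\[
\E F_\lambda^\nu(U,G)\le I(U;U+G)+\frac\lambda2\E\norm{U'-U}^2\le(1+2\lambda)\mathsf C(a).
\]
The map $(\pi,\nu)\mapsto\E_{U\sim\nu}\E F^\pi_\lambda(U,G)$ is weakly continuous, convex in $\pi$, and linear in $\nu$, and the laws on $a\cX$ form a compact convex set.
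By Sion's minimax theorem, some $\pi_a$ satisfies $\E F_\lambda^{\pi_a}(u,G)\le(1+2\lambda)\mathsf C(a)$ for all $u\in a\cX$.

Fix $u$ and abbreviate $F_\lambda=F^{\pi_a}_\lambda(u,G)$.
Under the law of $u'$ proportional to the integrand above, $\nabla_zF_\lambda$ is the mean of $u-u'$, and $2\partial_\lambda F_\lambda$ is the mean of $\norm{u-u'}^2$.
By Jensen's inequality and concavity in $\lambda$,
\[
\norm{\nabla_zF_\lambda}^2\le2\partial_\lambda F_\lambda\le2(F_\lambda-F_0)/\lambda .
\]
Since $\E F_0\ge0$, this gives $\E\norm{\nabla_zF_\lambda}^2\le2\E F_\lambda/\lambda$.
We have $2\sqrt{t\E F_\lambda/\lambda}\le\lambda\E F_\lambda+t/\lambda^2$, so Lemma~\ref{lem:gauss}(i) yields
$\Pr[F_\lambda\ge(1+\lambda)\E F_\lambda+t/\lambda^2]\le e^{-t}$.
Finally, $(1+\lambda)(1+2\lambda)\le1+5\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(a)]
Put
\[
\delta=\gamma/n,\qquad L=\log(1/\delta)>1,\qquad \eta=\Delta\sqrt L,\qquad \kappa'=(1+5\lambda)\kappa_n+11\eta/\lambda^2 .
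\]
Note that $ne^{-2L}\le\delta/4$.
If $\Delta\le\delta$, then $\norm{s(D)}\le\gamma$ for $|D|\le n$, and we can release $G$ alone.
So assume $\Delta>\delta$.
By truncation, it suffices to treat datasets with at most $n$ records.

\emph{Step 1: Typical noise vectors.}
Call $a\in\{0,\dots,n\}$ \emph{large} if $a\Delta\ge\sqrt L$, and \emph{small} otherwise.
For large $a$, let $m_a=\lceil a\Delta/\sqrt L\rceil\le2a\eta/L$ and $q_a=\pi_a*\varphi$.
For small $a$, let $q_a=\varphi$.
For a dataset $E$, let $\cG_E$ be the open set of all $z$ such that
\begin{itemize}
\item $|\ip zx|<2\eta$ for every $x\in E$;
\item $F^{\pi_a}_\lambda(\tilde u,z)<(1+5\lambda)\kappa_na+3m_aL/\lambda^2$ for every large $a$ and every $\tilde u=(a/m_a)\sum_{i=1}^{m_a}x_i$ with $x_i\in E$, repetitions allowed.
\end{itemize}
For $z=G$, the first condition fails with probability at most $ne^{-2L}$.
By Lemma~\ref{lem:ref}, the second fails with probability at most $\sum_{a\text{ large}}n^{m_a}e^{-3m_aL}\le ne^{-2L}$.
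Hence $\Pr[G\in\cG_E]\ge1-\delta/2$.

\emph{Step 2: A bound for all subsets.}
We claim that
\begin{equation}\label{eq:key}
\varphi(z)\le e^{\kappa'|S|}\,q_{|S|}(z+s(S))\qquad\text{for all }z\in\cG_E\text{ and }S\subseteq E .
\end{equation}
Let $a=|S|$ and $u=s(S)$.
If $a$ is small, then $\log(\varphi(z)/\varphi(z+u))=\ip zu+\frac12\norm u^2\le\frac52a\eta\le\kappa'a$.

If $a$ is large, we use Maurey's sampling argument.
Drawing $x_1,\dots,x_{m_a}$ independently and uniformly from $S$ gives $\E\norm{u-\tilde u}^2\le a^2\Delta^2/m_a\le a\eta$.
Fix an outcome with $\norm{u-\tilde u}^2\le a\eta$.
From $\norm{u'-u}^2\le(1+\lambda)\norm{u'-\tilde u}^2+(2/\lambda)\norm{u-\tilde u}^2$, we obtain
\begin{align*}
F_0^{\pi_a}(u,z)&\le F_\lambda^{\pi_a}(\tilde u,z)+\ip z{u-\tilde u}+\norm{u-\tilde u}^2/\lambda\\
&\le(1+5\lambda)\kappa_na+6a\eta/\lambda^2+4a\eta+a\eta/\lambda\le\kappa'a .
\end{align*}
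This proves Eq.~\eqref{eq:key}.

\emph{Step 3: The envelope.}
Let $\operatorname{dist}(D,E)=\max\{|D\setminus E|,|E\setminus D|\}$.
This is a metric in which neighbors in either model are at distance at most one.
With $\eps_0=\kappa'+4\eta$, define
\[
g_E(y)=(\varphi\mathbf 1_{\cG_E})(y-s(E)),\qquad
f_D(y)=\sup_{|E|\le n}e^{-\eps_0\operatorname{dist}(D,E)}g_E(y).
\]
The function $f_D$ is lower semicontinuous, hence measurable.
We have $f_D\le e^{\eps_0}f_{D'}$ for neighbors $D,D'$, and $\int f_D\ge\int g_D\ge1-\delta/2$.

To bound $\int f_D$ from above, write $w=y-s(D)$ and
\[
\psi(w)=\max_{R\subseteq D}e^{-2\eta|R|}\varphi(w+s(R)).
\]
For a given $E$, let $S=E\setminus D$, $R=D\setminus E$, and $a=|S|$.
Then $y-s(E)+s(S)=w+s(R)$ and $\eps_0\operatorname{dist}(D,E)\ge\kappa'a+2\eta a+2\eta|R|$.
So Eq.~\eqref{eq:key} gives
\[
e^{-\eps_0\operatorname{dist}(D,E)}g_E(y)\le e^{-2\eta a-2\eta|R|}\,q_a(w+s(R)).
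\]
The right side is at most $\psi(w)$ if $a$ is small, and at most $e^{-2L}(\pi_a*\psi)(w)$ if $a$ is large.
Therefore $\int f_D\le(1+ne^{-2L})\int\psi$.
By Lemma~\ref{lem:gauss}(ii) with $t_R=-s(R)$ and $b_R=2\eta|R|$,
\[
\log\int\psi\le\E\max_{R\subseteq D}\sum_{x\in R}\bigl(-\ip Gx-2\eta\bigr)=\sum_{x\in D}\E\bigl(\ip Gx-2\eta\bigr)_+\le n\Delta e^{-2L}\le\frac\delta4 .
\]
Altogether, $1-\delta/2\le\int f_D\le e^{\delta/2}$.

\emph{Step 4: Normalization.}
Let $M(D)$ have density $f_D/\int f_D$.
Its privacy loss in either model is at most $\eps_0+2\delta\le\kappa'+6\eta$, which is at most the stated $\eps$.
Both this density and the density of $s(D)+G$ are at least $e^{-\delta/2}g_D$, whose integral is at least $1-\delta$.
So their total variation distance is at most $\delta\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(b)]
Fix $a\le n$.
If $a\Delta<1$, then $\mathsf C(a)/a\le a\Delta^2/2\le\Delta$, and there is nothing to prove.
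Otherwise, let $\pi$ be a capacity-achieving law on $a\cX$, and put $T=\mathsf C(a)-4a\Delta$ and
\[
S_u=\{y:\varphi(y-u)\ge e^T(\pi*\varphi)(y)\}.
\]
By (F4) and the Gaussian Poincar\'e inequality, $F_0^\pi(u,G)$ has mean $\mathsf C(a)$ and variance at most $4a^2\Delta^2$ for $\pi$-almost every $u$.
Chebyshev's inequality gives $\Pr[u+G\in S_u]\ge3/4$.

Let $D_u$ consist of $a$ copies of $u/a$.
Let $D_*$ be empty in the add-remove model, and let it consist of $a$ zeros in the swap model.
Then $\Pr[M(D_u)\in S_u]\ge3/4-\gamma\ge1/2$, and group privacy gives $\Pr[M(D_*)\in S_u]\ge e^{-\eps a}/2$.
On the other hand, Markov's inequality gives $\pi\{u:y\in S_u\}\le e^{-T}$ for every $y$.
Averaging over $u\sim\pi$ yields $\eps a\ge T-\log2\ge\mathsf C(a)-5a\Delta$.
\end{proof}

\subsection{Separation from Additive Noise}\label{app:scales}
\begin{proof}[Proof of Corollary~\ref{cor:scales}]
Use Gaussian noise with standard deviation $47\sqrt{d_j}/\eps$ in each coordinate of block $j$.
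After whitening, $\Delta\le\eps/(47\sqrt{d_0})$.
With $t_j=a\eps/(47d_j)$, the Gaussian capacity formula gives
\[
\frac{\mathsf C(a)}a\le\frac\eps{47}\sum_j\frac{\log(1+t_j^2)}{2t_j}\le\frac\eps{47}\sum_j\min\bigl\{t_j/2,\ t_j^{-1/2}\bigr\}\le\frac{5\eps}{47},
\]
because the $t_j$ form a geometric sequence with ratio $1/2$.
Theorem~\ref{thm:cap}(a) with $\lambda=1$ and $\gamma=1/(4n^2)$ gives privacy parameter at most $(30+17)\eps/47=\eps$.
After projection onto the ball of radius $n$, the MSE in block $j$ is at most $(47d_j/\eps)^2+4n^2\gamma\le(48d_j/\eps)^2$.

Now let $Z=(Z_1,\dots,Z_J)$ be an additive $\eps$-DP noise in either model, with law $\nu$ and finite $r_j^2=\E\norm{Z_j}^2$.
Let $\cX$ be the product of the unit balls.
Privacy bounds $\nu$ by $e^\eps$ times its convolution with the uniform law on $\cX$, so $\nu$ has a density.
The version $p(z)=\liminf_{h\downarrow0}\nu(z+h\B)/\vol(h\B)$ satisfies $p(z+x)\ge e^{-\eps}p(z)$ for all $z$ and all $x\in\cX$.

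Consider the bi-Lipschitz bijection $\Phi(z)_j=z_j+z_j/\max\{\norm{z_j},2r_j\}$.
It satisfies $\Phi(z)-z\in\cX$.
Its Jacobian in block $j$ is at least $1$, and it equals $(1+1/(2r_j))^{d_j}$ when $\norm{z_j}<2r_j$, which has probability at least $3/4$.
A change of variables and Jensen's inequality give
\[
1=\int p(\Phi(z))\det\nabla\Phi(z)\,dz\ge e^{-\eps}\,\E\det\nabla\Phi(Z)\ge\exp\Bigl(-\eps+\frac34\sum_jd_j\log\Bigl(1+\frac1{2r_j}\Bigr)\Bigr).
\]
So some $j$ has $\log(1+1/(2r_j))\le4\eps/(3Jd_j)\le2/3$.
Since $e^x-1\le3x/2$ on $[0,2/3]$, we conclude that $r_j\ge Jd_j/(4\eps)$.
\end{proof}

\end{document}
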